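# The simulation cost of unbiased likelihood estimation in hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonnegative unbiased estimation of the likelihood of a hidden Markov model whose dynamics can only be simulated. For every model with atomless initial and transition laws and bounded positive observation densities, and for every data record, we find the infimum of the expected number of simulations times the relative variance. The infimum is over all algorithms that remain unbiased under small time-homogeneous perturbations of the simulator. It equals the squared length of the optimal twist of Whiteley and Lee. One stratified particle filter, which needs no knowledge of the dynamics, attains it as the budget grows. Under strong mixing and stationary ergodic observations, we also obtain the best possible variance growth rate, to first order in the reciprocal of the budget per time step. With a hard budget proportional to the squared record length, the same filter is then asymptotically optimal in the convex order.

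## 1. Introduction

A hidden Markov model (HMM) consists of a Markov chain $(X_p)_{p\ge0}$ on a space $\mathsf X$, with initial law $\mu_0$ and kernel $f$, together with observations $(Y_p)_{p\ge0}$. Given the chain, the observations are independent with densities $g(X_p,\cdot)$. Fitting the model requires the marginal likelihood

$$Z_n=\int\mu_0(dx_0)\prod_{p=1}^{n-1}f(x_{p-1},dx_p)\prod_{p=0}^{n-1}g(x_p,Y_p).$$

Throughout, $\mathsf X$ is standard Borel, and $g(\cdot,y)$ is strictly positive and bounded for each $y$. The data need not come from the model.

The bootstrap particle filter [10] estimates $Z_n$ from $Nn$ draws of the dynamics. Its estimate is nonnegative and unbiased, as particle Markov chain Monte Carlo requires [1], and it uses $\mu_0$ and $f$ only through a simulator. Even under strong mixing, however, $N$ must typically grow linearly with $n$ to keep the relative variance bounded [4]. The cost is then of order $n^2$.

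Whiteley and Lee [19] asked how far this can be improved by changing the law of the particle system. Under strong mixing and ergodic data, with $N$ fixed, they showed that the relative second moment has an exponential growth rate in $n$. Essentially one change of measure in their class makes this rate zero. It moves one particle per generation by the kernel $f$ *twisted* by a function $h$, the normalized likelihood of the future observations. To run it, one must know $h$, integrate it against $f$, and sample from the twisted kernel. A simulator provides none of these.

This paper determines the best that can be done with the simulator alone. The competing algorithms need not resemble particle filters. They may look ahead, backtrack, learn twisting functions, restart from any state, reuse a simulation at many time steps, and stop at a random time. Only simulations are charged.

*The efficiency bound.* Let $\widehat\pi_{p-1}$ be the filter at time $p-1$. Let $s_p(x)$ be the standard deviation, under $f(x,\cdot)$, of the optimal twisting function at time $p$. Set

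$$L_n=\sum_{p=0}^{n-1}\widehat\pi_{p-1}(s_p).$$

Suppose that $\mu_0$ and all $f(x,\cdot)$ are atomless. Let $\widehat Z\ge0$ be computed from $\tau$ simulations, and let it be unbiased for all time-homogeneous HMMs in an arbitrarily small neighbourhood of the given one. Theorem 1 states that

$$\mathsf E[\tau]\,\operatorname{Var}(\widehat Z/Z_n)\ \ge\ L_n^2. \tag{1.1}$$

This holds at each such model and each data record, with no mixing assumption. To approach equality, an algorithm must spend almost all of its effort extending trajectories that start from $\mu_0$, and its effort at time $p$ must be distributed as $\widehat\pi_{p-1}(dx)s_p(x)$.

*An optimal filter.* Theorem 3 shows that a single stratified particle filter, tuned by a short pilot run, attains (1.1) as its budget tends to infinity. Under strong mixing its guarantee is uniform over record lengths and data.

*Variance growth and the convex order.* Add the assumptions of [19]: strong mixing and stationary ergodic data. Then $L_n/n$ converges to a constant $\mathcal L$, which is positive unless the observations are uninformative. With at most $Nn$ simulations, the best possible variance growth rate is

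$$\frac{\mathcal L^2+o(1)}{N},\qquad N\to\infty$$

(Corollary 1). With a hard budget of about $n^2/\alpha$ simulations, every estimator in the above class is asymptotically at least as dispersed, in the convex order, as a mean-one lognormal variable with log-variance $\alpha\mathcal L^2$. The stratified filter has exactly this limit (Theorem 4).

*Earlier work.* Optimal allocation within families of particle methods is well studied. Douc, Moulines and Olsson [7] optimize the first-stage weights of the auxiliary particle filter. Lee and Whiteley [15] use a pilot run to distribute particles over time. Resampling within cells is the weighted ensemble method [13]. For that method, the square of an averaged conditional standard deviation appears as the optimal variance in [3, 18], as in Neyman's allocation [16]. The filter below combines these ideas. For the related task of sampling, Golowich et al. [9] give a worst-case lower bound for particle methods without look-ahead.

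The main new point is that no other kind of unbiased simulation algorithm does better. The reverse might be expected, because one kernel drives every time step. Indeed, for independent hidden states and model-generated data, Lee, Tiberi and Zanella [14] reduce the number of simulations from order $n^2$ to order $n$ by reusing them. The classical information inequalities [5, 20], applied to a fixed perturbation of $f$, do not exclude such a saving. We exclude it by hiding a clock in the fine structure of the state space.

Section 2 defines the class of algorithms and gives the lower bounds. Section 3 presents the optimal filter and the long-time results. Section 4 discusses consequences and limitations. Proofs not given in the text are in the Appendix.

## 2. Simulation algorithms and lower bounds

### 2.1. Notation and conventions

We write $\mu(\varphi)=\int\varphi\,d\mu$ and $f(\varphi)(x)=\int f(x,dz)\varphi(z)$. The supremum norm is $\|\cdot\|$, and $\|\mu-\mu'\|_{\rm tv}=\sup_A|\mu(A)-\mu'(A)|$. We set $\chi^2(\mu\|\mu')=\mu(d\mu/d\mu')-1$, or $+\infty$ if $\mu\not\ll\mu'$.

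Fix nested measurable partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathsf X$ that generate its $\sigma$-algebra and separate points, with at most $k$ cells in $\mathcal P_k$. Adjoin a point $\partial$ to $\mathsf X$, and put $X_{-1}=\partial$ and $f(\partial,\cdot)=\mu_0$. Thus $f$ describes the whole simulator.

The following hypotheses are used only where stated. The first two are essentially those of [19].

**(H1)** The observations $\omega=(Y_p)_{p\in\mathbb Z}$ have a stationary ergodic law $\mathbb P$.

**(H2)** There are $\beta\ge1$, $0<\varepsilon_-<\varepsilon_+$ and a probability measure $\nu$ such that, for all $x,x'\in\mathsf X$ and all $y$,

$$g(x,y)\le\beta g(x',y),\qquad \varepsilon_-\nu\le f(x,\cdot)\le\varepsilon_+\nu .$$

**(H3)** The measure $f(x,\cdot)$ is atomless for every $x\in\mathsf X\cup\{\partial\}$.

We write $\mathbb E$ for expectation under $\mathbb P$, $\theta$ for the shift, and $\kappa=\varepsilon_+/\varepsilon_-$. The symbol $\mathsf E$ refers to the randomness of an algorithm, with the data fixed.

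### 2.2. The length of the optimal twist

Fix $n$ and the data, and let $G_p=g(\cdot,Y_p)$. Starting from $\widehat\pi_{-1}=\delta_\partial$ and $h_n=1$, define for $0\le p<n$

$$\lambda_p=\widehat\pi_{p-1}f(G_p),\qquad R_p\varphi=\frac{f(G_p\varphi)}{\lambda_p},\qquad \widehat\pi_p=\widehat\pi_{p-1}R_p,\qquad h_p=\frac{G_p\,f(h_{p+1})}{\lambda_p}. \tag{2.1}$$

Then $Z_n=\prod_{p<n}\lambda_p$ and $\widehat\pi_{p-1}f(h_p)=1$. The $h_p$ are the finite-horizon optimal twisting functions. Put $H=\max_p\|h_p\|<\infty$.

Let $\mathsf S$ denote expectation under the smoothing law, that is, the conditional law of $X_0,\dots,X_{n-1}$ given $Y_0,\dots,Y_{n-1}$. Under this law the chain moves by the twisted kernels

$$P_p(x,dz)=\frac{f(x,dz)h_p(z)}{f(h_p)(x)},$$

and $(X_{p-1},X_p)$ has law $\widehat\pi_{p-1}(dx)f(x,dz)h_p(z)$. Define

$$s_p=\sqrt{f(h_p^2)-f(h_p)^2},\qquad \ell_p=\widehat\pi_{p-1}(s_p),\qquad L_n=\sum_{p<n}\ell_p .$$

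Equivalently,

$$L_n=\mathsf S\Big[\sum_{p<n}\chi^2\big(P_p(X_{p-1},\cdot)\,\|\,f(X_{p-1},\cdot)\big)^{1/2}\Big].$$

So $L_n$ adds up the size of the optimal twist along a smoothed trajectory. We call it the length of the twist.

### 2.3. The class of algorithms

A *simulation algorithm* has its own random seed. At step $i=1,2,\dots$ it either stops or makes a *call*: it names a point $x_i\in\mathsf X\cup\{\partial\}$ and receives a fresh draw $z_i\sim f(x_i,\cdot)$. After $\tau$ calls it outputs $\widehat Z\ge0$.

Its decisions and its output are measurable functions of the seed and the answers received. These functions may be designed with full knowledge of $g$, of the data, and even of $f$.

**Definition.** Let $F$ be continuous on $(0,\infty)$. An algorithm is *unbiased near $f$ for $F(Z_n)$* if there is $r_0>0$ with the following property. Whenever its calls are answered by a Markov kernel

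$$f'(x,dz)=r(x,z)f(x,dz),\qquad |r-1|\le r_0,$$

it stops almost surely and its output has mean $F(Z_n(f'))$. Here $Z_n(f')$ is the likelihood of the same data under $f'$ and $g$. When $F$ is not mentioned, it is the identity, and we write $W=\widehat Z/Z_n$.

The perturbed models are time-homogeneous. If $f$ satisfies (H2) and $r_0$ is small, they satisfy (H2) with almost the same constants.

Under (H3), each answer $z_i$ almost surely differs from all points named or received before it. The calls therefore form a forest, and we can assign *generations*:

- A call at $\partial$ has generation $0$.
- A call at the answer to a call of generation $d$ has generation $d+1$.
- A call at any other point has generation $\infty$.

### 2.4. A twisting identity

We attach labels in $\{0,\dots,n\}$, with addition modulo $n+1$, to the points of a run. For $\gamma\in[0,1]$ let

$$K_\gamma(j,j')=\gamma\,\mathbf 1\{j'=j+1\}+\frac{1-\gamma}{n+1}.$$

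The point $\partial$ has label $n$. If $x_i$ has no label yet, it receives a uniform one. Then $z_i$ receives a label $\sigma_i$ drawn from $K_\gamma(j,\cdot)$, where $j$ is the label of $x_i$. The labels use fresh randomness and are hidden from the algorithm.

The path $\partial,X_0,\dots,X_{n-1}$ is labelled in the same way, with $\sigma'_p$ the label of $X_p$. We extend $\mathsf E$ and $\mathsf S$ to average over the labels. A function $\psi(x,z)$ is *centred* if $\int f(x,dz)\psi(x,z)=0$ for all $x$.

The next lemma underlies all the lower bounds.

**Lemma 1.** *Assume (H3). Let the algorithm be unbiased near $f$ for $F(Z_n)$, and let $\psi_0,\dots,\psi_n$ be bounded, measurable and centred.*

1. *There is $\gamma_0>0$, depending only on $n$ and $r_0$, such that if $\gamma\le\gamma_0$ and $\max_j\|\psi_j\|\le\gamma_0$, then*

$$\mathsf E\Big[\widehat Z\prod_{i\le\tau}\big(1+\psi_{\sigma_i}(x_i,z_i)\big)\Big]\le F\Big(Z_n\,\mathsf S\Big[\prod_{p<n}\big(1+\psi_{\sigma'_p}(X_{p-1},X_p)\big)\Big]\Big). \tag{2.2}$$

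2. *If $F$ is the identity and $\tau$ is bounded, then for $\gamma=1$ and $\psi_j$ of any size,*

$$\mathsf E\Big[W\prod_{i\le\tau}\big(1+\psi_{\sigma_i}(x_i,z_i)\big)\Big]=\mathsf S\Big[\prod_{p<n}\big(1+\psi_p(X_{p-1},X_p)\big)\Big]. \tag{2.3}$$

*Proof.* Give the cells of $\mathcal P_k$ independent uniform labels, and write $\mathsf A$ for the average over them. Let $\sigma(x)$ be the label of the cell containing $x$, with $\sigma(\partial)=n$. Define

$$\tilde r(x,z)=(n+1)K_\gamma(\sigma(x),\sigma(z))\big(1+\psi_{\sigma(z)}(x,z)\big),\qquad w(x)=\int f(x,dz)\tilde r(x,z).$$

Put $r=\tilde r/w$ and $f_k=rf$. For small $\gamma_0$, every labelling gives $0\le\tilde r\le2$ and $|r-1|\le r_0\wedge\frac12$. Each $f_k$ is a time-homogeneous Markov kernel, so unbiasedness and a change of measure yield

$$\mathsf E\Big[\widehat Z\;\mathsf A\prod_{i\le\tau}r(x_i,z_i)\Big]=\mathsf A\,F(Z_n(f_k)). \tag{2.4}$$

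We let $k\to\infty$ on both sides.

Fix $x$. By (H3), $\sum_{c\in\mathcal P_k}f(x,c)^2$ decreases to the mass that $f(x,\cdot)^{\otimes2}$ gives to the diagonal, which is zero. Hence $\max_cf(x,c)\to0$. Given $\sigma(x)$, the cells not containing $x$ contribute independent terms to $w(x)$, the term of cell $c$ being at most $2f(x,c)$. Since the $\psi_j$ are centred, the conditional mean of $w(x)$ is $1+O(\max_cf(x,c))$. Its conditional variance is at most $4\max_cf(x,c)$. Thus $w(x)\to1$ in probability.

Now fix a finite run in which every answer is a new point. For large $k$, its distinct points lie in distinct cells and have independent uniform labels. Weighting by $\prod_i(n+1)K_\gamma(\sigma(x_i),\sigma(z_i))$ turns this law into the labelling law described before the lemma. Therefore

$$\mathsf A\prod_{i\le\tau}r(x_i,z_i)\longrightarrow\mathsf E\Big[\prod_{i\le\tau}\big(1+\psi_{\sigma_i}(x_i,z_i)\big)\,\Big|\,\text{run}\Big]. \tag{2.5}$$

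Let $Z'$ be the argument of $F$ in (2.2). Apply (2.5) to one path of the chain, and then to two independent paths. Dominated convergence gives $\mathsf AZ_n(f_k)\to Z'$ and $\mathsf A[Z_n(f_k)^2]\to Z'^2$. So $Z_n(f_k)\to Z'$ in probability. It stays in $[2^{-n}Z_n,2^nZ_n]$, so the right side of (2.4) tends to $F(Z')$. Fatou's lemma on the left side gives (2.2).

If $\tau$ is bounded, dominated convergence gives equality in (2.2). Let $F$ be the identity and replace $\psi_j$ by $t\psi_j$. Both sides are then polynomials in $(\gamma,t)$. They agree on an open set, hence also at $\gamma=t=1$, where $\sigma'_p=p$. $\square$

For the bootstrap filter, weighting the law of the run by $W$ twists one particle per generation by $h$, which is the structure found in [19]. Identity (2.3) says that, when tested against these products, every unbiased algorithm with a bounded budget has the same structure. The polynomial argument is classical [12]. Random fine partitions are also a familiar device for lower bounds without smoothness; see [17].

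### 2.5. The efficiency bound

The *design* of an algorithm is the probability measure $D$ given by

$$D(\{p\}\times A)=\frac{\mathsf E\,\#\{i\le\tau:\ \text{call }i\text{ has generation }p,\ x_i\in A\}}{\mathsf E[\tau]},\qquad 0\le p<n,$$

with the remaining mass placed on an extra point. When $L_n>0$, define

$$D^\star(\{p\}\times dx)=\widehat\pi_{p-1}(dx)\,s_p(x)/L_n .$$

**Theorem 1.** *Assume (H3) and $L_n>0$. Let $F$ have a nonzero derivative at $Z_n$. Let an algorithm be unbiased near $f$ for $F(Z_n)$, with $\mathsf E[\tau]$ and $\operatorname{Var}(\widehat Z)$ finite. Then $\mathsf E[\tau]>0$ and*

$$\mathsf E[\tau]\,\operatorname{Var}(\widehat Z)\ \ge\ \big(Z_nF'(Z_n)\big)^2\,L_n^2\,\big\{1+\chi^2(D^\star\|D)\big\}.$$

*In particular, (1.1) holds when $F$ is the identity.*

So the optimal design is unique: an algorithm within a factor $1+\epsilon$ of (1.1) has $\chi^2(D^\star\|D)\le\epsilon$. With a hard budget there is also an exponential bound.

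**Theorem 2.** *Assume (H3). If an algorithm is unbiased near $f$ and $\tau\le B$, then*

$$\log\mathsf E[W^2]\ \ge\ \frac{L_n^2}{B+3Hn}.$$

*Under (H2), $H\le\beta\kappa$.*

The hard budget is needed here. Under (H2), one can run a bootstrap filter with $n$ particles with probability $1/n$, multiply its output by $n$, and otherwise output zero. The expected cost is $n$ and $\mathsf E[W^2]=O(n)$.

## 3. Optimal particle algorithms

The following algorithm estimates $D^\star$ on a partition and then follows it. It uses only the simulator, the function $g$ and the partitions $\mathcal P_k$. For an integer $N\ge100$ set

$$k=\lceil\sqrt{\log N}\,\rceil,\qquad J=\lfloor\sqrt N\rfloor,\qquad N'=N-3kJ-k>0 .$$

Let $\mathcal C_0=\{\{\partial\}\}$ and $\mathcal C_p=\mathcal P_k$ for $p\ge1$. Write $p^-=\max(p-k,0)$ and $p^+=\min(p+k,n)$.

---

**Algorithm 1. Stratified particle filter with pilot allocation**

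*Pilot.* Independently for each $0\le p<n$, make $J$ independent copies of the following experiment.

- Simulate $X_{p^-},\dots,X_p$, starting from $X_{p^-}\sim\mu_0$.
- From $X_p$, simulate two independent continuations up to time $p^+-1$.
- Let $U=\prod_{p^-\le q<p}G_q(X_q)$. Let $V$ and $V'$ be the values of $\prod_{p\le q<p^+}G_q(X_q)$ on the two continuations.

For $c\in\mathcal C_p$, let $\hat m_{0,c},\hat m_{1,c},\hat m_{2,c}$ be the sample means of $\mathbf 1_c(X_{p-1})$ multiplied by $U$, $UV$ and $UVV'$ respectively. Set

$$\hat d_{p,c}=\frac{(\hat m_{0,c}\hat m_{2,c}-\hat m_{1,c}^2)_+^{1/2}}{\sum_{c'}\hat m_{1,c'}}.$$

*Allocation.* Set

$$a_{p,c}=\min(\hat d_{p,c},k)+k^{-2},\qquad A=\sum_{p,c}a_{p,c},\qquad N_{p,c}=\lceil N'n\,a_{p,c}/A\rceil .$$

*Filter.* Set $\Gamma_{-1}=\delta_\partial$. For $p=0,\dots,n-1$:

- For each $c\in\mathcal C_p$ with $\Gamma_{p-1}(c)>0$, draw $N_{p,c}$ independent parents from $\Gamma_{p-1}(\cdot\cap c)/\Gamma_{p-1}(c)$.
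- Move each parent by $f$, obtaining particles $\zeta_p^{c,i}$.
- Summing over these cells, set

$$\Gamma_p=\sum_c\frac{\Gamma_{p-1}(c)}{N_{p,c}}\sum_{i=1}^{N_{p,c}}G_p(\zeta_p^{c,i})\,\delta_{\zeta_p^{c,i}}.$$

*Report* $\widehat Z=\Gamma_{n-1}(1)$.

---

The pilot makes at most $3kJn$ calls and the filter at most $(N'+k)n$, so $\tau\le Nn$. Given the pilot and the past, $\Gamma_p(\varphi)$ has mean $\Gamma_{p-1}f(G_p\varphi)$. The output is therefore unbiased for every simulator.

### 3.1. Analysis for $N\to\infty$

**Theorem 3.** *For each model, each $n$ and each data record, there are numbers $\epsilon_N\to0$ such that Algorithm 1 satisfies*

$$\log\mathsf E[W^2]\ \le\ \frac nN\Big\{\Big(\frac{L_n}n\Big)^2+\epsilon_N\Big\}. \tag{3.1}$$

*Under (H2), $\epsilon_N$ can be chosen independently of $n$ and of the data.*

For fixed $n$, (3.1) gives $\limsup_N Nn\operatorname{Var}(W)\le L_n^2$. Together with Theorem 1, this proves that under (H3)

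$$\inf\ \mathsf E[\tau]\operatorname{Var}(W)=L_n^2,$$

where the infimum is over all algorithms that are unbiased near $f$ and have finite mean cost and variance.

### 3.2. Analysis for $n\to\infty$

Consider the filter at time $-1$ and the twisting function at time $0$, both computed from the record $Y_{-k},\dots,Y_{k-1}$. Under (H2) they converge as $k\to\infty$, uniformly in $\omega$. Denote the limits by $\widehat\pi^\omega$ and $h^\omega$. The function $h^\omega$ is the generalized eigenfunction of [19, Proposition 2]. Let $s^\omega(x)$ be its standard deviation under $f(x,\cdot)$.

**Proposition 1.** *Assume (H1) and (H2). For $\mathbb P$-almost every $\omega$,*

$$L_n/n\longrightarrow\mathcal L:=\mathbb E\big[\widehat\pi^\omega(s^\omega)\big]. \tag{3.2}$$

*Moreover, $\mathcal L>0$ unless $g(\cdot,Y_0)$ is $\nu$-almost everywhere constant, $\mathbb P$-almost surely.*

The next two results concern a sequence of algorithms, one for each $n$, with normalized outputs $W_n$. The neighbourhoods on which they are unbiased may shrink arbitrarily fast. Theorems 2 and 3 give the first result at once.

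**Corollary 1.** *Assume (H1)–(H3), and fix $N$ and an $\omega$ satisfying (3.2). Any sequence of algorithms unbiased near $f$ with $\tau\le Nn$ has*

$$\liminf_{n\to\infty}\frac1n\log\mathsf E[W_n^2]\ \ge\ \frac{\mathcal L^2}{N+3\beta\kappa}.$$

*For Algorithm 1, with $N\ge100$, the upper limit is at most $(\mathcal L^2+\epsilon_N)/N$, where $\epsilon_N\to0$.*

Thus, when the observations are informative, no such sequence reaches the zero growth rate of the optimal twisted filter. At the quadratic budget, optimality extends from the variance to all convex criteria.

**Theorem 4.** *Assume (H1)–(H3), and fix an $\omega$ satisfying (3.2). Let $B_n$ be integers with $n^2/B_n\to\alpha\in(0,\infty)$. Put $v=\alpha\mathcal L^2$ and let $\log\Xi\sim\mathcal N(-v/2,v)$.*

1. *For any sequence of algorithms unbiased near $f$ with $\tau\le B_n$, and any continuous convex $\Phi:[0,\infty)\to\mathbb R$,*

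$$\liminf_{n\to\infty}\mathsf E[\Phi(W_n)]\ \ge\ \mathsf E[\Phi(\Xi)].$$

2. *For Algorithm 1 with $N=\lfloor B_n/n\rfloor$, we have $W_n\Rightarrow\Xi$ and $\mathsf E[W_n^2]\to e^v$.*

Part 1 is an analogue of Hájek's convolution theorem [11]. The convex order is the natural comparison here, because it orders the acceptance rates and asymptotic variances of pseudo-marginal chains [2].

## 4. Discussion

### 4.1. The bootstrap particle filter

Assume (H1)–(H3). At the budget of Theorem 4, the bootstrap filter has a lognormal limit with log-variance $\alpha\sigma^2$, where $\sigma^2=\mathbb E[\widehat\pi^\omega f((h^\omega)^2)]-1$; see [4]. The law of total variance gives

$$\sigma^2-\mathcal L^2=\mathbb E\big[\operatorname{Var}_{\widehat\pi^\omega}(f(h^\omega))\big]+\mathbb E\big[\widehat\pi^\omega\big((s^\omega-\mathcal L)^2\big)\big].$$

The first term is resampling noise. The second comes from allocating effort without regard to $s^\omega$. By Theorem 4, these are the only two losses that an unbiased simulation algorithm can remove.

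### 4.2. Dimension

Take $d$ independent copies of a model satisfying (H2) and (H3), and assume the data law $\mathbb P^{\otimes d}$ is stationary and ergodic. Put

$$A_1=\mathbb E\Big[\widehat\pi^\omega\Big(\sqrt{f((h^\omega)^2)}\Big)\Big],\qquad A_2=\mathbb E\big[\widehat\pi^\omega f((h^\omega)^2)\big].$$

Filters and twisting functions factorize over coordinates. Since $\sqrt a-\sqrt b\le\sqrt{a-b}\le\sqrt a$, the constants of the product model satisfy

$$A_1^d-1\le\mathcal L_d\le A_1^d,\qquad \sigma_d^2=A_2^d-1 .$$

If $\mathcal L>0$ then $A_1>1$. So exponential cost in $d$ is unavoidable for algorithms that stay unbiased under small perturbations, including those that couple the coordinates. On the other hand, $A_1^2<A_2$ unless $f((h^\omega)^2)$ is almost surely constant. The optimal constant is then exponentially smaller than that of the bootstrap filter.

### 4.3. Recycling

Let $f(x,\cdot)=\mu_0$ for all $x$, with $\mu_0$ atomless. Then

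$$L_n=\sum_{p<n}\frac{\operatorname{Var}_{\mu_0}(G_p)^{1/2}}{\mu_0(G_p)}.$$

The estimator of [14] beats $L_n^2$ on long model-generated records by using the exact independence of the states. Theorem 1 shows that this saving is lost as soon as unbiasedness is required under arbitrarily weak serial dependence.

### 4.4. Exact Bayesian decisions

Suppose that a competing model has a known likelihood $z_0$, and that the prior odds are even. An exact posterior draw of the model index is a bit with mean $\varpi=Z_n/(Z_n+z_0)$. An exact Barker acceptance step has the same form.

Assume (H3), and suppose the draw is exact for all simulators near $f$. Theorem 1 with $F(z)=z/(z+z_0)$ gives

$$\mathsf E[\tau]\ge\varpi(1-\varpi)L_n^2 .$$

So when neither model dominates, bypassing the likelihood estimate does not avoid a cost of order $L_n^2$.

### 4.5. Limitations

The lower bounds concern exact unbiasedness and access to the dynamics through fresh draws. They do not apply to biased estimators, or to methods that evaluate transition densities or integrals $f(\psi)$, as twisted filters do. Nor do they apply to methods that control the simulator's random input, such as sequential quasi-Monte Carlo [8]. Hypothesis (H3) excludes countable state spaces, where repeated states allow simulations to be pooled.

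Theorem 3 counts simulator calls and gives no rate for $\epsilon_N$. The rate depends on how well the partitions resolve $x\mapsto f(x,\cdot)$, and it may be slow in high dimension.

## Appendix: Proofs

For $\delta>0$ and $p<n$ define

$$\phi_p(x,z)=\frac{h_p(z)-f(h_p)(x)}{s_p(x)\vee\delta},$$

and put $\phi_n=0$. These functions are centred, bounded by $H/\delta$, and satisfy $\int f(x,dz)\phi_p(x,z)^2\le1$. Under $\mathsf S$ we evaluate $\phi_p$ at $(X_{p-1},X_p)$. For bounded $a$,

$$\mathsf S[a(X_{p-1})\phi_p]=\widehat\pi_{p-1}\Big(\frac{a\,s_p^2}{s_p\vee\delta}\Big),\qquad (\ell_p-\delta/4)_+\le\mathsf S[\phi_p]\le\ell_p,\qquad \mathsf S[\phi_p^2]\le H. \tag{A.1}$$

### A.1. Proof of Theorem 1

Let $a(p,x)\ge0$ be bounded and measurable, and set $a=0$ for generations $p\ge n$. Fix $\delta>0$ and $\gamma\in(0,\gamma_0]$. Define

$$\psi_p(x,z)=\gamma^{-p-1}a(p,x)\phi_p(x,z)\quad(p<n),\qquad \psi_n=-\sum_{p<n}\psi_p .$$

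Let $d_i$ be the generation of call $i$. Given the run, the law of $\sigma_i$ is a mixture: the point mass at $d_i$ modulo $n+1$ with weight $\gamma^{d_i+1}$, and the uniform law otherwise. Since $\sum_j\psi_j=0$,

$$\xi_i:=\mathsf E[\psi_{\sigma_i}(x_i,z_i)\mid\text{run}]=\gamma^{d_i+1}\psi_{d_i\bmod(n+1)}(x_i,z_i),$$

with $\xi_i=0$ when $d_i=\infty$. If $d_i<n$, this equals $a(d_i,x_i)\phi_{d_i}(x_i,z_i)$. If $d_i\ge n$, it is bounded by $C\gamma$, with $C$ independent of $\gamma$.

The generation $d_i$ is known before $z_i$ is drawn, so the $\xi_i$ are bounded martingale differences. As $\mathsf E[\tau]<\infty$, the sum $\Delta=\sum_{i\le\tau}\xi_i$ satisfies

$$\mathsf E[\Delta]=0,\qquad \mathsf E[\Delta^2]\le\mathsf E\sum_{i\le\tau}a(d_i,x_i)^2+C^2\gamma^2\,\mathsf E[\tau]. \tag{A.2}$$

Let $\Lambda_t=\mathsf E[\prod_{i\le\tau}(1+t\psi_{\sigma_i}(x_i,z_i))\mid\text{run}]$ and $b=\max_j\|\psi_j\|$. Then $(\Lambda_t-1)/t\to\Delta$ as $t\downarrow0$. If $tb\le\frac12$, then $\Lambda_t\ge0$. Jensen's inequality and $\log(1+u)\ge u-u^2$ also give $\Lambda_t\ge1+t\Delta-t^2b^2\tau$. Hence

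$$\frac{\Lambda_t-1}{t}\ \ge\ -|\Delta|-\min(1/t,\ tb^2\tau)\ \ge\ -|\Delta|-b\sqrt\tau .$$

By the Cauchy–Schwarz inequality, $\widehat Z(|\Delta|+b\sqrt\tau)$ is integrable. Apply Lemma 1(1) to $t\psi$, subtract $\mathsf E[\widehat Z]=F(Z_n)$, and divide by $t$. Fatou's lemma gives

$$\mathsf E[\widehat Z\Delta]\le Z_nF'(Z_n)\sum_{p<n}\mathsf S[a(p,X_{p-1})\phi_p].$$

The same argument with $-\psi$ shows that equality holds.

The left side is $\operatorname{Cov}(\widehat Z,\Delta)$. Apply the Cauchy–Schwarz inequality and (A.2). Let $\gamma\to0$ and then $\delta\to0$, using (A.1). We obtain

$$\big(Z_nF'(Z_n)L_n\big)^2D^\star(a)^2\le\operatorname{Var}(\widehat Z)\ \mathsf E\sum_{i\le\tau}a(d_i,x_i)^2 .$$

Taking $a(p,x)=1$ for $p<n$ shows that $\mathsf E[\tau]>0$. The last expectation equals $\mathsf E[\tau]D(a^2)$. Finally, $\sup_aD^\star(a)^2/D(a^2)=1+\chi^2(D^\star\|D)$. $\square$

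### A.2. Proof of Theorem 2

We may assume $L_n>0$. Take $t>0$ and $\delta=2Ht$, so that $t|\phi_p|\le\frac12$. Apply (2.3) with $\psi_p=t\phi_p$, and write $\Lambda$ for the product on its left side. Jensen's inequality and (A.1) give

$$\log\mathsf E[W\Lambda]\ge\sum_{p<n}\mathsf S[t\phi_p-t^2\phi_p^2]\ge tL_n-\tfrac32Hnt^2 .$$

When $\gamma=1$, the label $\sigma_i$ is determined before $z_i$ is drawn. Hence $\mathsf E[\Lambda^2]\le(1+t^2)^B\le e^{Bt^2}$. By the Cauchy–Schwarz inequality,

$$\log\mathsf E[W^2]\ge2tL_n-(B+3Hn)t^2 .$$

Choose $t=L_n/(B+3Hn)$. The bound on $H$ is in Lemma 2 below. $\square$

### A.3. Mixing estimates and proof of Proposition 1

Write $b_p=f(h_{p+1})$, so that $\widehat\pi_p(b_p)=1$ and $R_pb_p=b_{p-1}$. The following estimates are standard [6, Chapter 4].

**Lemma 2.** *Assume (H2) and let $\rho=1-1/\kappa$. For $0\le p<n$ the following hold on $\mathsf X$.*

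1. *We have $\kappa^{-1}\le b_p\le\kappa$ and $(\beta\kappa)^{-1}\le h_p\le\beta\kappa$. Each $P_p$ contracts oscillations and total variation distances by the factor $\rho$.*
2. *If $\widehat\pi_p(\varphi)=0$ and $0\le q\le p$, then $\|R_{q+1}\cdots R_p\varphi\|\le2\kappa^2\rho^{p-q}\|\varphi\|$.*
3. *For $k\ge1$, let $\widehat\pi'_{p-1}$ and $h'_p$ be computed from $Y_{p^-},\dots,Y_{p^+-1}$, with $X_{p^-}\sim\mu_0$. Then, with $C$ depending only on $\beta$ and $\kappa$,*

$$\|\widehat\pi'_{p-1}-\widehat\pi_{p-1}\|_{\rm tv}+\|h'_p-h_p\|\le C\rho^k .$$

*Proof.* (1) We have $b_p(x)\le\kappa b_p(x')$, $\widehat\pi_p(b_p)=1$ and $\beta^{-1}\le G_p/\lambda_p\le\beta$. Also $P_p(x,dz)\ge\kappa^{-1}\nu(dz)h_p(z)/\nu(h_p)$.

(2) We have $R_{q+1}\cdots R_p\varphi=b_q\,P_{q+1}\cdots P_p(\varphi/b_p)$. The second factor has mean zero under $b_q\widehat\pi_q$ and oscillation at most $2\kappa\rho^{p-q}\|\varphi\|$.

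(3) If $p^-=0$, the two filters coincide. Otherwise they are the images of two laws at time $p^-$ under the same $k-1$ twisted kernels, those of the record ending at time $p-1$. Their distance is therefore at most $\rho^{k-1}$.

If $p^+=n$, the ratio $h_p/h'_p$ is constant. Otherwise it is proportional to $P'_{p+1}\cdots P'_{p+k-1}b_{p+k-1}$, where the $P'_q$ are the twisted kernels of the shortened record. By (1), it is constant up to a factor $1+\kappa^2\rho^{k-1}$. The normalizations $\widehat\pi_{p-1}f(h_p)=\widehat\pi'_{p-1}f(h'_p)=1$ and the bound on the filters show that the constant is $1+O(\rho^k)$. $\square$

*Proof of Proposition 1.* Lemma 2(3) gives the uniform convergence that defines $\widehat\pi^\omega$ and $h^\omega$. A standard deviation is 1-Lipschitz in the supremum norm of its argument. The same lemma therefore gives

$$\big|\ell_p-\widehat\pi^{\theta^p\omega}(s^{\theta^p\omega})\big|\le C\rho^{\min(p,\,n-p)}.$$

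The ergodic theorem proves (3.2).

Suppose $\mathcal L=0$. Each $f(x,\cdot)$ with $x\in\mathsf X$ is equivalent to $\nu$, so $h^\omega$ and $h^{\theta\omega}$ are almost surely $\nu$-almost everywhere constant. Passing to the limit in (2.1) gives $h^\omega\propto g(\cdot,Y_0)f(h^{\theta\omega})$. Hence $g(\cdot,Y_0)$ is $\nu$-almost everywhere constant. $\square$

### A.4. Proof of Theorem 3

We prove both assertions together. In general, constants $C$ and $o(1)$ terms may depend on the model, on $n$ and on the data. Under (H2) they depend on the model only.

For $c\in\mathcal C_p$ define

$$d_{p,c}=\Big\{\widehat\pi_{p-1}(\mathbf 1_c)\,\widehat\pi_{p-1}\big(\mathbf 1_cf(h_p^2)\big)-\widehat\pi_{p-1}\big(\mathbf 1_cf(h_p)\big)^2\Big\}^{1/2},\qquad d_p=\sum_cd_{p,c}.$$

Thus $d_{p,c}$ is $\widehat\pi_{p-1}(c)$ times the standard deviation of $h_p$ under $F_c=\widehat\pi_{p-1}(\cdot\mid c)f$. In particular $d_p\le H$.

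**Step 1: a fixed allocation.** Condition on the pilot and let $N_*=\min_{p,c}N_{p,c}$. We claim that

$$\log\mathsf E[W^2\mid\text{pilot}]\le\sum_{p,c}\frac{d_{p,c}^2+CN_*^{-1/2}}{N_{p,c}}. \tag{A.3}$$

Within this step all expectations are conditional on the pilot. Replace $G_p$ by $G_p/\lambda_p$, which only rescales the measures $\Gamma_p$. Then $M_p=\Gamma_p(b_p)$ is a martingale with $M_{-1}=1$ and $M_{n-1}=W$. So $u_p=\mathsf E[M_p^2]$ is nondecreasing and at least 1. Given the past, the variance of $\Gamma_q(\varphi)$ is

$$\sum_c\frac{\Gamma_{q-1}(\mathbf 1_c)\,\Gamma_{q-1}\big(\mathbf 1_cf(G_q^2\varphi^2)\big)-\Gamma_{q-1}\big(\mathbf 1_cf(G_q\varphi)\big)^2}{N_{q,c}}\ \le\ \frac{\|G_q\varphi\|^2\,\Gamma_{q-1}(1)^2}{N_*}. \tag{A.4}$$

Let $\|\varphi\|\le1$ and $\bar\varphi=\varphi-\widehat\pi_p(\varphi)b_p$. The process $\Gamma_q(R_{q+1}\cdots R_p\bar\varphi)$, $-1\le q\le p$, is a martingale started at $\widehat\pi_p(\bar\varphi)=0$. Summing (A.4) along it gives

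$$\mathsf E\big[(\Gamma_p(\varphi)-\widehat\pi_p(\varphi)M_p)^2\big]\le Cu_p/N_* . \tag{A.5}$$

For fixed $n$, this holds because the functions involved and the masses $\Gamma_q(1)$ are bounded by constants. Under (H2), use $\Gamma_{q-1}(1)\le\kappa M_{q-1}$ and Lemma 2(2), and sum the geometric series.

By (A.5) and the Cauchy–Schwarz inequality, for $\|\varphi\|,\|\varphi'\|\le1$,

$$\big|\mathsf E[\Gamma_p(\varphi)\Gamma_p(\varphi')]-u_p\,\widehat\pi_p(\varphi)\widehat\pi_p(\varphi')\big|\le Cu_pN_*^{-1/2}.$$

For $p=-1$ the left side is zero. Now use the exact expression in (A.4) with $q=p$ and $\varphi=b_p$, noting that $G_pb_p=h_p$. We get

$$u_p-u_{p-1}\le u_{p-1}\sum_c\frac{d_{p,c}^2+CN_*^{-1/2}}{N_{p,c}},$$

which proves (A.3).

**Step 2: the partition.** We claim that $\max_p(d_p-\ell_p)\le o(1)$ as $k\to\infty$. For $p=0$ we have $d_0=\ell_0$. For fixed $n$ and $p\ge1$, the claim follows from bounded martingale convergence of the conditional means of $f(h_p)$ and $f(h_p^2)$ given $\mathcal P_k$, under $\widehat\pi_{p-1}$.

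For uniformity under (H2), note that the variances of $h_p$ under two laws differ by at most $H^2$ times their total variation distance. Let $c(x)$ be the cell containing $x$. Then

$$d_p\le\ell_p+H\Big(\int\widehat\pi_{p-1}(dx)\,\|F_{c(x)}-f(x,\cdot)\|_{\rm tv}\Big)^{1/2}.$$

Put $\bar\nu=(\nu+\mu_0)/2$ and $\bar F_c=\bar\nu(\cdot\mid c)f$. For $p\ge1$ we have $\widehat\pi_{p-1}\le C\bar\nu$. By the triangle inequality and convexity, the integral is at most

$$2C\int\bar\nu(dx)\,\|\bar F_{c(x)}-f(x,\cdot)\|_{\rm tv}.$$

This does not depend on $p$, $n$ or the data. It tends to zero by martingale convergence in $L^1(\bar\nu\otimes\nu)$, applied to a jointly measurable density of $f$ with respect to $\nu$.

**Step 3: the pilot.** Call time $p$ *good* if $|\hat d_{p,c}-d_{p,c}|\le k^{-2}$ for all $c$, and *bad* otherwise. We claim that each time is bad with probability at most $N^{-1/4+o(1)}$.

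Let $m_{j,c}=\mathsf E[\hat m_{j,c}]$ and $m_j=\sum_cm_{j,c}$. In the notation of Lemma 2(3),

$$\widehat\pi'_{p-1}(\mathbf 1_c)=\frac{m_{0,c}}{m_0},\qquad \widehat\pi'_{p-1}(\mathbf 1_cf(h'_p))=\frac{m_{1,c}}{m_1},\qquad \widehat\pi'_{p-1}(\mathbf 1_cf(h_p'^2))=\frac{m_0\,m_{2,c}}{m_1^2}.$$

Hence $d'^2_{p,c}:=(m_{0,c}m_{2,c}-m_{1,c}^2)/m_1^2$ is the value of $d_{p,c}^2$ for the shortened record. For fixed $n$ it equals $d^2_{p,c}$ once $k\ge n$. Under (H2) it is within $C\rho^k$ of $d_{p,c}^2$.

Let $Q\ge1$ be a common bound for $U$, $UV$, $UVV'$ and $1/m_1$. For fixed $n$, $Q$ can be taken constant. Under (H2) we may rescale each $G_q$ to lie in $[1,\beta]$, since this does not change $\hat d_{p,c}$, and take $Q=\beta^{3k}$. In both cases $Q=N^{o(1)}$.

By Chebyshev's inequality, all the sample means at time $p$ are within $J^{-1/4}$ of their expectations, except with probability at most $3kQ^2J^{-1/2}$. On that event, for large $N$,

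$$|\hat d_{p,c}^2-d'^2_{p,c}|\le CkQ^5J^{-1/4}.$$

Both this error and $C\rho^k$ are $o(k^{-4})$. Since $|\hat d-d|\le|\hat d^2-d^2|^{1/2}$, the claim follows.

**Step 4: conclusion.** Take $N$ large enough that $k\ge H+1$. We have $A\le2nk^2$, so $N_*\ge N'/(2k^4)$. The terms $CN_*^{-1/2}/N_{p,c}$ in (A.3) therefore sum to at most $Cnk^7N'^{-3/2}=(n/N)\,o(1)$. The remaining terms satisfy

$$\sum_{p,c}\frac{d_{p,c}^2}{N_{p,c}}\le\frac n{N'}\Big(\frac1n\sum_{p,c}a_{p,c}\Big)\Big(\frac1n\sum_{p,c}\frac{d_{p,c}^2}{a_{p,c}}\Big). \tag{A.6}$$

At a good time, $d_{p,c}\le a_{p,c}\le d_{p,c}+2k^{-2}$. So both sums over $c$ are at most $d_p+2/k$. At a bad time both are at most $k^4$.

Let $n_{\rm bad}$ be the number of bad times, and put $x=n^{-1}\sum_pd_p+2/k\le k$. Then (A.6) is at most

$$\frac n{N'}\Big(x+k^4\,\frac{n_{\rm bad}}n\Big)^2\le\frac{nx^2}{N'}+\frac{2k^8}{N'}\,n_{\rm bad}.$$

The pilots at different times are independent. By Step 3,

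$$\log\mathsf E\big[e^{2k^8n_{\rm bad}/N'}\big]\le nN^{-1/4+o(1)}\big(e^{2k^8/N'}-1\big)=\frac nN\,o(1).$$

Finally, $x\le L_n/n+o(1)$ by Step 2, while $L_n/n\le H$ and $N'/N\to1$. This proves (3.1) for large $N$. For each of the finitely many remaining $N$, the right side of (A.3) is at most $Ckn$, so it suffices to enlarge $\epsilon_N$. $\square$

### A.5. Proof of Theorem 4

**Part 1.** Write $B=B_n$, fix $\delta>0$, and use the labels with $\gamma=1$. Put $\xi_i=\phi_{\sigma_i}(x_i,z_i)$ for $i\le\tau$, and $\xi_i=0$ for $\tau<i\le B$. Let $q_i\in[0,1]$ be the conditional variance of $\xi_i$ given the past. Let $e_1,\dots,e_B$ be fair signs, independent of each other and of everything else, and define

$$\Delta_n=B^{-1/2}\sum_{i\le B}\big(\xi_i+\sqrt{1-q_i}\;e_i\big).$$

Fix $u\in\mathbb R$ and put $t=u/\sqrt B$. Define bounded centred functions $\psi_p$ by

$$1+\psi_p(x,z)=\frac{e^{t\phi_p(x,z)}}{\int f(x,dz')e^{t\phi_p(x,z')}}.$$

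The $\phi_p$ are bounded by $\beta\kappa/\delta$. So at call $i$, the logarithm of the denominator is $t^2q_i/2+O(|t|^3)$. Also $\log\cosh(t\sqrt{1-q_i})=t^2(1-q_i)/2+O(t^4)$. Averaging over the signs gives

$$\mathsf E[e^{u\Delta_n}\mid\text{run, labels}]=e^{u^2/2+o(1)}\prod_{i\le\tau}\big(1+\psi_{\sigma_i}(x_i,z_i)\big),$$

where the $o(1)$ is uniform over runs and labels.

The product has mean one. When it is weighted by $W_n$, its mean is given by (2.3), in which the $n$ denominators contribute a factor $e^{O(n/B)}$. Therefore

$$\mathsf E[e^{u\Delta_n}]\to e^{u^2/2},\qquad \mathsf E[W_ne^{u\Delta_n}]=e^{u^2/2+o(1)}\,\mathsf S[e^{uT_n}],\qquad T_n=B^{-1/2}\sum_{p<n}\phi_p. \tag{A.7}$$

The variables $T_n$ are uniformly bounded. By Lemma 2(1), the covariances of the $\phi_p$ under $\mathsf S$ decay geometrically, so $T_n$ has variance $O(n/B)\to0$. By (A.1) and (3.2), every subsequence has a further subsequence along which $\mathsf S[T_n]\to m$, where $m\ge0$ and $|m-\sqrt v|\le\delta\sqrt\alpha/4$.

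Along such a subsequence, (A.7) shows that $\Delta_n\Rightarrow\mathcal N(0,1)$ under the law of the algorithm. Under that law weighted by $W_n$, it shows that $\Delta_n\Rightarrow\mathcal N(m,1)$. Let $\zeta$ be standard normal and $\Xi_m=e^{m\zeta-m^2/2}$. For $a>0$ and $x\in\mathbb R$,

$$\mathsf E[(W_n-a)_+]\ \ge\ \mathsf E[(W_n-a)\mathbf 1\{\Delta_n>x\}]\ \longrightarrow\ \mathsf E[(\Xi_m-a)\mathbf 1\{\zeta>x\}].$$

The supremum of the limit over $x$ is $\mathsf E[(\Xi_m-a)_+]$, which is continuous in $m$. Letting $\delta\to0$ gives

$$\liminf_n\mathsf E[(W_n-a)_+]\ge\mathsf E[(\Xi-a)_+],\qquad a>0. \tag{A.8}$$

Since $\mathsf E[W_n]=\mathsf E[\Xi]=1$, the same inequality holds for the functions $w\mapsto(a-w)_+$. Every continuous convex $\Phi$ is an affine function plus a nonnegative mixture of the functions $(w-a)_+$ with $a>1$ and $(a-w)_+$ with $a\le1$. Fatou's lemma completes part 1.

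**Part 2.** Theorem 3 gives $\limsup_n\mathsf E[W_n^2]\le e^v$, and part 1 gives the matching lower limit. In particular, $(W_n)$ is uniformly integrable.

Let $W_\infty$ be a subsequential weak limit. By (A.8), $\mathsf E[(W_\infty-a)_+]\ge\mathsf E[(\Xi-a)_+]$ for all $a>0$. On the other hand,

$$2\int_0^\infty\mathsf E[(W_\infty-a)_+]\,da=\mathsf E[W_\infty^2]\le e^v=2\int_0^\infty\mathsf E[(\Xi-a)_+]\,da .$$

The two integrands are continuous in $a$, so they coincide. They determine the laws, and hence $W_n\Rightarrow\Xi$. $\square$
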